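\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,booktabs,stmaryrd}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\def\A{\mathcal{A}}
\def\Q{\mathcal{Q}}
\def\T{\mathcal{T}}
\def\M{\mathcal{M}}
\def\E{\mathcal{E}}
\def\DG{\mathrm{DG}}
\def\br{\mathrm{br}}
\def\k{\kappa}
\def\llb{\llbracket}
\def\rrb{\rrbracket}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\osc}{osc}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{rem}{Remark}

\title[Sharp rates for discontinuous and conforming $hp$ elements]{Discontinuous $hp$ elements can converge faster than conforming ones: sharp rates on quadtree and octree meshes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In this paper, we determine how much accuracy per degree of freedom can be gained by giving up continuity in $hp$ finite element approximation.
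We work in the energy norm on the unit square or cube, with isotropic quadtree or octree meshes of any level of irregularity and one tensor-product degree per element.
Suppose that the best discontinuous error with $N$ degrees of freedom is $O(N^{-s})$.
In two dimensions, conforming elements then attain $(N/\log N)^{-s}$, already with a sufficiently large fixed degree.
In three dimensions, they attain $N^{-7s/8}$ in general, $N^{-4s/5}$ on 1-irregular meshes, and $N^{-3s/4}$ with a sufficiently large fixed degree.
For every $s>0$ we construct a function for which the interior penalty method on suitable spaces converges like $N^{-s}$, while none of these conforming rates can be improved (apart from a possible logarithmic factor in the rate $N^{-4s/5}$).
In three dimensions, the exponent of exponential convergence can also be strictly larger for discontinuous elements, and matching $N$ discontinuous unknowns takes of the order of $N^2$ conforming unknowns in the worst case.
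\end{abstract}

\maketitle

\section{Introduction}

Discontinuous Galerkin (DG) methods are often chosen for $hp$-adaptivity because the size and degree of each element can be selected independently of its neighbors.
Continuity removes this freedom.
If a large element of high degree borders many small elements of low degree, then the trace of a continuous function on the interface is a single polynomial of the low degree.
Pazner and Kolev \cite{PK} identified this configuration as the main obstacle to preconditioning a DG method by its conforming subspace: the DG space contains functions with very small jumps that are far from that subspace.
Their observation concerns a fixed mesh.
A conforming method is free to choose another mesh and other degrees, and so it is natural to ask whether the flexibility of DG methods ever results in a better rate of convergence.

In this work, we answer this question for isotropic quadtree and octree meshes of the unit square and cube, with one tensor-product degree per element.
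The rate can be better, and Table \ref{tab:rates} shows by how much.
Whenever discontinuous elements approximate a function in $H^1_0$ at the rate $N^{-s}$, conforming elements attain the rates in the table (Theorem \ref{thm:upper}).
In each dimension, a single function shows that all of these rates are sharp, except for a logarithmic factor in one entry (Theorem \ref{thm:lower}).
This function is built from the interface of \cite{PK}.
A boundary layer on one side favors a large element of high degree, an array of small features on the other side favors small elements of low degree, and a wave runs along the interface between them.
In three dimensions, we also separate the two kinds of elements in the regime of exponential convergence (Theorem \ref{thm:exp}).

\begin{table}[ht]
\centering
\caption{Conforming rates guaranteed by the discontinuous rate $N^{-s}$. The entry $N^{-4s/5}$ is sharp up to a factor $(\log N)^{s/5}$, and the others are sharp up to a constant.}
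\label{tab:rates}
\begin{tabular}{lcc}
\toprule
Conforming spaces & $d=2$ & $d=3$\\
\midrule
Arbitrary meshes and degrees & $(N/\log N)^{-s}$ & $N^{-7s/8}$\\
1-irregular meshes, bounded degree ratios & $(N/\log N)^{-s}$ & $N^{-4s/5}$\\
1-irregular meshes, fixed degree $r\ge 2ds+4$ & $(N/\log N)^{-s}$ & $N^{-3s/4}$\\
\bottomrule
\end{tabular}
\end{table}

Earlier comparison theorems say that continuity costs little or nothing.
For fixed degree, Bonito and Nochetto \cite{BN} proved that the continuous and discontinuous approximation classes coincide, and Veeser \cite{Veeser} proved that the two best errors are equivalent on each shape-regular conforming mesh.
Versions of the latter result for variable degree were given in \cite{CNSV}, with a logarithmic factor, and in \cite{Vohralik}.
Conforming $hp$ interpolants on 1-irregular meshes with comparable neighboring degrees were constructed in \cite{LZ}.
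These $hp$ results do not account for the unknowns needed to make a mesh conforming or 1-irregular.
Canuto, Nochetto, Stevenson and Verani \cite{CNSV}, whose adaptive method uses the near-best discontinuous approximations of Binev \cite{Binev}, pointed out that this closure can increase the number of unknowns by an unbounded factor.
In our setting, the results below show that no other choice of conforming spaces avoids a loss, and they quantify it.
Approximation with free knots and degrees in one dimension, where continuity is no constraint in the energy norm, was studied in \cite{DS}.

The paper is organized as follows.
Section \ref{sec:disc} defines the spaces and collects estimates for polynomials.
Section \ref{sec:upper} constructs the conforming approximations.
Its main tools are a two-sided estimate for the low-order approximation of an $hp$ function, and a multilevel construction that restores continuity without balancing the mesh.
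Section \ref{sec:lower} contains the lower bounds, and Section \ref{sec:concl} gives conclusions.

\section{Discontinuous Galerkin discretization}\label{sec:disc}

Let $\Omega=(0,1)^d$ with $d\in\{2,3\}$, and consider $-\Delta u=f$ in $\Omega$ with $u=0$ on $\partial\Omega$.
A \emph{cell} of level $j$ is a closed dyadic subcube of $\overline\Omega$ with side $h_j=2^{-j}$.
The side of a cell $D$ is also written $h_D$.
A \emph{mesh} $\T$ is any finite partition of $\overline\Omega$ into cells, which are called its elements.
It is \emph{1-irregular} if intersecting elements differ by at most one level.
Distances are measured in the maximum norm, and $\|\cdot\|_{0,D}$ is the $L^2(D)$ norm.

Let $\Q_p$ denote the polynomials of degree at most $p$ in each variable.
Given degrees $p_\k\ge1$, set
\[
V_h=\{v\in L^2(\Omega): v|_\k\in\Q_{p_\k}\text{ for all }\k\in\T\},\qquad V_C=V_h\cap H^1_0(\Omega),
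\]
so that $\dim V_h=\sum_\k(p_\k+1)^d$.
We call these spaces \emph{graded} if $\T$ is 1-irregular and $p_\k\le5p_{\k'}$ for intersecting elements.

With the usual notation for the skeleton $\Gamma$, the broken gradient, averages and jumps, the symmetric interior penalty solution \cite{Arnold} is the function $u_h\in V_h$ with $\A(u_h,v)=\int_\Omega fv$ for all $v\in V_h$, where
\[
\A(w,v)=\int_\Omega\nabla_hw\cdot\nabla_hv-\int_\Gamma\big(\{\nabla_hw\}\cdot\llb v\rrb+\{\nabla_hv\}\cdot\llb w\rrb\big)+\int_\Gamma\sigma\llb w\rrb\cdot\llb v\rrb .
\]
As in \cite{PK}, we take $\sigma=\eta\max p_\k^2/\min h_\k$, with the extrema taken over the adjacent elements, and we set $\|v\|_\DG^2=\|\nabla_hv\|_0^2+\|\sigma^{1/2}\llb v\rrb\|_{0,\Gamma}^2$.
Since $\sigma\ge\eta p_\k^2/h_\k$ on $\partial\k$, the trace inequality in \eqref{eq:inverse} below makes $\A$ uniformly coercive on all spaces $V_h$ once $\eta$ exceeds an absolute constant.
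We fix such an $\eta$.

\subsection{Best approximation errors}

For $u\in H^1_0(\Omega)$, we minimize over all meshes and degrees with $\dim V_h\le N$, always admitting $v=0$, and define
\[
E_N^\br(u)=\min_{v\in V_h}\|\nabla_h(u-v)\|_0,\qquad
E_N^\DG(u)=\min_{v\in V_h}\|u-v\|_\DG,\qquad
E_N^C(u)=\min_{v\in V_C}\|\nabla(u-v)\|_0 .
\]
Restricting the last minimum to graded spaces gives $E^G_N(u)$.
Restricting it to 1-irregular meshes with all degrees equal to $r$ gives $E^{(r)}_N(u)$.
Thus
\[
E_N^\br\le E_N^\DG\le E_N^C\le E_N^G\le E_N^{(r)}.
\]

\begin{rem}
Counting $\dim V_C$ instead of $\dim V_h$ changes only constants.
Indeed, $V_C$ contains $(p_\k-1)^d$ bubbles on each element, and one hat function at the center of each subdivided cell.
These are linearly independent, and so $\dim V_h\le C(1+\dim V_C)$.
\end{rem}

\begin{rem}
We write $a\lesssim b$ for $a\le Cb$, and $a\approx b$ for $a\lesssim b\lesssim a$.
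Constants never depend on $N$, the mesh, or the distribution of degrees.
In particular, they are independent of the level of irregularity and of the ratios of neighboring degrees.
In statements about rates they may depend on $u$, $\eta$, the rate, and a fixed degree.
\end{rem}

\subsection{Polynomial estimates}

We use the standard inverse estimates \cite{Schwab} for $v\in\Q_p$ on a cube $\k$ of dimension $d\ge1$,
\begin{equation}\label{eq:inverse}
\|v\|_{L^\infty(\k)}\le\frac{(p+1)^d}{|\k|^{1/2}}\|v\|_{0,\k},\qquad
\|\nabla v\|_{0,\k}\lesssim\frac{p^2}{h_\k}\|v\|_{0,\k},\qquad
\|v\|_{0,\partial\k}^2\lesssim\frac{p^2}{h_\k}\|v\|_{0,\k}^2 .
\end{equation}
We also use the following estimate of Burman and Ern \cite{BE}.
Let $v$ be piecewise $\Q_p$ on a uniform grid of cubes of side $h$ that fills a box, and let $\mathsf Qv$ be the continuous function obtained by averaging at the Gauss--Lobatto nodes (the Oswald operator).
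Then, summing over interior faces,
\begin{equation}\label{eq:oswald}
\|v-\mathsf Qv\|_0^2\lesssim\frac h{p^2}\sum_F\|\llb v\rrb\|_{0,F}^2 .
\end{equation}

Let $D$ be a box with comparable sides contained in an element $\k$.
Identify $\k$ with $[-1,1]^d$, write $D=\prod I_i$, and let $\theta_i(D)$ be the length of $\arccos I_i$.
Put $\theta(D)=\max_i\theta_i(D)$.
If the sides of $D$ are comparable to $t$ in these coordinates, then
\begin{equation}\label{eq:theta}
\theta_i(D)\approx\frac{t}{\sqrt{1-|x_i|+t}},\qquad
\theta(D)\approx\frac{t}{\sqrt{\dist(x,\partial\k)+t}}\qquad\text{for all }x\in D.
\end{equation}
The number $p\theta_i(D)$ is the effective degree on $D$ of a polynomial of degree $p$ on $\k$, in the following sense.

\begin{lem}\label{lem:degree}
Let $v\in\Q_p$ and $\lambda\ge1$.
There is a polynomial $P$, of degree $\lesssim p\theta_i(D)+\lambda$ in $x_i$ for each $i$, such that
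\[
\|\nabla(v-P)\|_{L^\infty(D)}+(\operatorname{diam}D)^{-1}\|v-P\|_{L^\infty(D)}\lesssim2^{-\lambda}\|\nabla v\|_{L^\infty(\k)}.
\]
\end{lem}
\begin{proof}
Let $c$ be the center of $D$, let $T_i$ be Taylor truncation in $x_i$ about $c_i$ at degree $n_i$, and put $P=T_1\cdots T_dv$.
By Bernstein's lemma, a univariate polynomial $g$ of degree $p$ satisfies $|g(z)|\le e^{p|\operatorname{Im}\arccos z|}\max_{[-1,1]}|g|$.
On the disc $|z-c_i|\le2|I_i|$ we have $|\operatorname{Im}\arccos z|\le C\theta_i(D)$.

The difference $v-P$ is a signed sum of the functions $\prod_{i\in S}(I-T_i)v$ over nonempty sets $S$.
Apply Cauchy's estimates to $\nabla v$ in the variables of $S$, keeping the other variables real.
This bounds the gradient of each such function on $D$ by a constant times $\|\nabla v\|_{L^\infty(\k)}\prod_{i\in S}e^{Cp\theta_i(D)}2^{-n_i}$.
We choose $n_i$ so that every factor is at most $2^{-\lambda}$.
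The bound on $v-P$ follows because $P(c)=v(c)$.
\end{proof}

The next estimate is of Marcinkiewicz--Zygmund type (cf.\ \cite{LMN}).
We need it for small exponents, and give a proof by the classical subharmonicity argument of Plancherel and P\'olya.

\begin{lem}\label{lem:sampling}
Let $g\in\Q_p$, $\tau>0$ and $0<\gamma\le1$.
If $\k$ is partitioned into cells $D$ with $\theta(D)\le\gamma/(p+3)$, then
\[
\sum_D|D|(\osc_Dg)^\tau\le C_\tau\gamma^\tau\int_\k|g|^\tau .
\]
\end{lem}
\begin{proof}
Take $\k=[-1,1]^d$ and $n=p+3$.
Put $G(\zeta)=g(\cos\zeta_1,\dots,\cos\zeta_d)$ and $U=|G|^\tau\prod_i|\sin\zeta_i|$, so that $U$ is subharmonic in each complex variable.
As a function of $w=e^{\pm\mathrm i\zeta_i}$, the product $|w|^{p\tau+1}U$ is subharmonic in the unit disc.
Its circular means increase with the radius, and hence
\begin{equation}\label{eq:means}
\int_{[0,2\pi]^d}U(\vartheta+\mathrm i\xi)\,d\vartheta\le C_\tau\int_\k|g|^\tau\qquad\text{for }\max_i|\xi_i|\le5/n .
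\end{equation}
For real $\vartheta_i$, one of the two circles of radius $2/n$ and $4/n$ about $\vartheta_i$ has distance at least $1/n$ from $\pi\mathbb Z$.
On that circle $|\sin\zeta_i|\gtrsim|\sin\vartheta_i|$.
Let $\Delta_\rho$ be the polydisc of radius $\rho/n$ about $\vartheta$.
The maximum principle and the sub-mean value property give
\[
\prod_i|\sin\vartheta_i|\,\sup_{\Delta_2}|G|^\tau\lesssim\sup_{\Delta_4}U\lesssim n^{2d}\int_{\Delta_5}U .
\]
If $(\cos\vartheta_i)_i\in D$, then $\osc_Dg\lesssim\gamma\sup_{\Delta_2}|G|$ by Cauchy's estimate.
Integration over $\vartheta\in[0,\pi]^d$ and \eqref{eq:means} complete the proof.
\end{proof}

\section{Conforming approximation}\label{sec:upper}

\subsection{Local approximation and partition of unity}\label{sec:pu}

A \emph{node} $\nu=(j,a)$ consists of a level $j$ and a vertex $a$ of a cell of that level.
Its \emph{patch} $\omega_\nu$ is the union of the cells of level $j$ that contain $a$, which we call the cells of the patch.
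Let $\phi_\nu$ be the multilinear hat function on $\omega_\nu$.
Let $X_q(\nu)$ consist of the continuous functions on $\omega_\nu$ that belong to $\Q_q$ on each cell of the patch and vanish on the faces of $\Omega$ containing $a$.
Then $\phi_\nu X_q(\nu)\subset H^1_0(\Omega)$.
Summing over the cells $D$ of the patch, put
\[
\|w\|_\nu^2=\sum_D\big(\|\nabla w\|_{0,D}^2+h_j^{-2}\|w\|_{0,D}^2\big),\qquad
\varepsilon_q(u,\nu)^2=\sum_D\min_{P\in\Q_q}\|\nabla(u-P)\|_{0,D}^2 .
\]
The following is a tensor-product variant of the results of \cite{Veeser,Vohralik}.

\begin{lem}\label{lem:local}
For $u\in H^1_0(\Omega)$ and $q\ge1$, there is $g\in X_{2q}(\nu)$ with $\|u-g\|_\nu\lesssim\varepsilon_q(u,\nu)$.
\end{lem}
\begin{proof}
On $(-1,1)$, let $\mathsf V$ multiply the coefficient of the Legendre polynomial $L_k$ by $m_k=\min\{1,(2-k/q)_+\}$.
This is an $L^2$ contraction that preserves polynomials of degree $q$.
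If $w'=\sum b_kL_k$, then $w=l+\sum_{k\ge1}b_k(L_{k+1}-L_{k-1})/(2k+1)$ with $l$ affine.
So $\mathsf Vw=w_1+w_2$, where
\[
w_1=l+\sum_{k\ge1}m_{k+1}b_k\frac{L_{k+1}-L_{k-1}}{2k+1},\qquad
w_2=\sum_{k=q}^{2q}(m_{k+1}-m_{k-1})b_k\frac{L_{k-1}}{2k+1}.
\]
We have $w_1(\pm1)=w(\pm1)$, $\|w_1'\|_0\le\|w'\|_0$ and $\|w_2\|_0\lesssim q^{-2}\|w'\|_0$.
By \eqref{eq:inverse},
\begin{equation}\label{eq:V}
\|(\mathsf Vw)'\|_0\lesssim\|w'\|_0,\qquad|(\mathsf Vw-w)(\pm1)|\lesssim q^{-1}\|w'\|_0 .
\end{equation}

The construction below commutes with reflections, so by odd reflection we may assume that $a$ is an interior point.
Put $\tilde g=\mathsf V_1\cdots\mathsf V_du$ on each cell of the patch.
Subtracting a best polynomial with the same mean as $u$ on each cell gives $\|u-\tilde g\|_\nu\lesssim\varepsilon_q(u,\nu)$.
On a face $F$ normal to $x_1$, each trace of $\tilde g$ differs from the single-valued function $\mathsf V_2\cdots\mathsf V_d(u|_F)$ by at most $Ch_j^{1/2}q^{-1}\varepsilon_q(u,\nu)$ in $L^2(F)$, by \eqref{eq:V}.
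The other faces are treated in the same way.
Hence $g=\mathsf Q\tilde g$ satisfies $\|g-\tilde g\|_0\lesssim h_jq^{-2}\varepsilon_q(u,\nu)$ by \eqref{eq:oswald}, and \eqref{eq:inverse} gives the result.
\end{proof}

We join these local approximations with a partition of unity, as in \cite{MB}.
Given a mesh $\T$, let $Z_j$ be the union of its elements of side at most $h_j$.
Both $Z_j$ and $Z_{j+1}$ are unions of cells of level $j$.
Call $\nu=(j,a)$ \emph{active} if $\dist(a,Z_j)\le4h_j$, and \emph{terminal} if in addition $\dist(a,Z_{j+1})\ge2h_j$.
The distance to the empty set is infinite.
There are $\lesssim\#\T$ active nodes, since the refinement tree has fewer than $2\#\T$ cells.

Let $\rho_j$ be the sum of the hat functions of the active nodes of level $j$.
It equals one where $\dist(x,Z_j)\le4h_j$, and zero where $\dist(x,Z_j)\ge5h_j$.
In particular $\rho_0=1$, and $\rho_j=1$ on the support of $\rho_{j+1}$.
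For active $\nu$ define $\psi_\nu=\phi_\nu(1-\rho_{j+1})$.
Then
\[
\sum_\nu\psi_\nu=\sum_j(\rho_j-\rho_{j+1})=1,\qquad 0\le\psi_\nu\le1,\qquad|\nabla\psi_\nu|\lesssim h_j^{-1}.
\]
If $\nu$ is not terminal, then $\omega_\nu$ lies within $2h_j=4h_{j+1}$ of $Z_{j+1}$, and so $\psi_\nu=0$.
If $\nu$ is terminal, then
\begin{equation}\label{eq:terminal}
\dist(x,Z_{j+1})\ge h_j,\qquad\dist(x,Z_j)\le5h_j\qquad\text{for }x\in\omega_\nu .
\end{equation}
Thus each cell of a terminal patch lies in an element.
Also, intersecting terminal patches differ by at most two levels, so these patches have bounded overlap.

Define the mesh $\T^*$ by subdividing a cell $D$ of level $i$ exactly when $\dist(D,Z_{i+1})\le2h_i$.
If $D$ is subdivided, then any cell $D'$ of level $i-1$ that meets $D$ has $\dist(D',Z_i)\le3h_i$ and is subdivided too.
So $\T^*$ is a 1-irregular refinement of $\T$, and $\#\T^*\lesssim\#\T$.
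Each cell of an active patch is a union of elements of $\T^*$.
By \eqref{eq:terminal}, the elements of $\T^*$ in a terminal patch of level $j$ have level at most $j+2$.

\begin{lem}\label{lem:graded}
Let $u\in H^1_0(\Omega)$, and assign an integer $q_\nu\ge1$ to each terminal node of $\T$.
There are a graded space on $\T^*$ and a function $z\in V_C$ such that
\[
\dim V_h\lesssim\sum_\nu q_\nu^d,\qquad\|\nabla(u-z)\|_0^2\lesssim\sum_\nu\varepsilon_{q_\nu}(u,\nu)^2 .
\]
If all $q_\nu$ equal $q$, then all degrees equal $2q+2$.
\end{lem}
\begin{proof}
Take $z=\sum\psi_\nu g_\nu$ with $g_\nu$ from Lemma \ref{lem:local}.
The error estimate follows from $u-z=\sum\psi_\nu(u-g_\nu)$ and bounded overlap.
For $\k\in\T^*$, let $p^0_\k$ be the maximum of $2q_\nu+2$ over the terminal patches containing $\k$.
Then $z|_\k\in\Q_{p^0_\k}$ and $\sum(p^0_\k)^d\lesssim\sum q_\nu^d$.
Set $p_\k=\max_{\k'}\lceil5^{-n(\k,\k')}p^0_{\k'}\rceil$, where $n$ is the distance in the graph of intersecting elements.
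These degrees are graded.
Each element has fewer than $4^d$ neighbors, and $\sum_n(4/5)^{dn}<\infty$, so $\sum p_\k^d\lesssim\sum(p^0_\k)^d$.
\end{proof}

\subsection{Graded spaces}

Let $v\in V_h$ attain $E^\br_N(u)$, so that $\|\nabla_hv\|_0\le2\|\nabla u\|_0$.
Taking all $q_\nu$ equal to $\max p_\k\le N^{1/d}$ in Lemma \ref{lem:graded} gives, with absolute constants,
\begin{equation}\label{eq:quadratic}
E^G_{CN^2}(u)\lesssim E^\br_N(u).
\end{equation}
A much smaller space suffices if we use effective degrees.

\begin{prop}\label{prop:graded}
Let $d=3$ and $\lambda=N^{1/21}$.
For all $u\in H^1_0(\Omega)$,
\[
E^G_{CN^{5/4}}(u)\lesssim E^\br_N(u)+N2^{-\lambda}\|\nabla u\|_0 .
\]
\end{prop}
\begin{proof}
Choose $q_\nu\approx\lambda+\max p_\k\theta(D)$ large enough for Lemma \ref{lem:degree}.
Here the maximum is over the cells $D$ of $\omega_\nu$, and $\k$ is the element containing $D$.
By \eqref{eq:inverse},
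\begin{equation}\label{eq:sup}
\|\nabla v\|_{L^\infty(\k)}\le N|\k|^{-1/2}\|\nabla v\|_{0,\k}.
\end{equation}
So Lemmas \ref{lem:degree} and \ref{lem:graded} give the error bound.

The dimension is $\lesssim N\lambda^3+\sum_\k p_\k^3\sum_{D\subset\k}\theta(D)^3$, where $D$ runs through $O(N)$ cells with bounded overlap.
Scale $\k$ to unit size and use \eqref{eq:theta}.
If $\dist(D,\partial\k)+h_D\le N^{-1/2}$, then $\theta(D)^3\lesssim N^{-3/4}$, so these cells contribute $O(N^{1/4})$ to the inner sum.
The other cells contribute at most a constant times
\[
\int_\k\max\{\dist(x,\partial\k),N^{-1/2}\}^{-3/2}\,dx\lesssim N^{1/4}.
\]
Since $\sum p_\k^3\le N$, the dimension is $O(N^{5/4})$.
\end{proof}

\subsection{Fixed polynomial degree}

Low-order refined preconditioners represent an element of degree $p$ by about $p^d$ anisotropic cells \cite{BCCD,PK}.
Resolving the same scales with isotropic cells takes about $p^2\log p$ cells in two dimensions and $p^4$ in three.
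Accordingly, let $\Phi(N)=N\log N$ for $d=2$ and $\Phi(N)=N^{4/3}$ for $d=3$.

Fix an integer $k\ge1$, and define $\tau$ by $1/\tau=1/2+k/d$.
Let $\E_M(w)$ be the least value of $\|\nabla_h(w-z)\|_0$ over discontinuous piecewise polynomials $z$ of total degree $k$ on meshes with at most $M$ elements.
For smooth functions, $L^\tau$ quantities are known to govern such errors as $M\to\infty$ (see, e.g., \cite{Mirebeau}).
We show that every function in $V_h$ reaches this regime by $M\approx\Phi(N)$.

\begin{lem}\label{lem:twosided}
Let $v\in V_h$ with $\dim V_h\le N$.
For $M\ge C_k\Phi(N)$, with constants depending only on $k$,
\[
\E_M(v)\approx M^{-k/d}\|\nabla_h^{k+1}v\|_{L^\tau(\Omega)} .
\]
\end{lem}
\begin{proof}
Write $H=\nabla_h^{k+1}v$, $I=\int_\Omega|H|^\tau$ and $H_D=\sup_D|H|$.
We may assume $I>0$.
Let $\gamma$ be a small constant depending on $k$, and let $\M$ be the coarsest refinement of $\T$ whose elements $D\subset\k$ satisfy $\theta(D)\le\gamma/(p_\k+3)$.
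By \eqref{eq:theta}, a cell of relative side $t$ can violate this condition only if $t\gtrsim p_\k^{-2}$, and there are $\lesssim t^{-d}\min\{1,p_\k^2t^2\}$ such cells in $\k$.
The sum over dyadic $t$ is $\lesssim p_\k^2\log(p_\k+1)$ for $d=2$ and $\lesssim p_\k^4$ for $d=3$.
So $\#\M\le M/2$ if $C_k$ is large.

For the upper bound, note that $\sum_{D\in\M}|D|H_D^\tau\lesssim I$ by Lemma \ref{lem:sampling}.
Divide each $D$ uniformly into $n_D$ cells, where $n_D$ is the largest power of $2^d$ not exceeding $1+cM|D|H_D^\tau/I$.
For small $c$ there are at most $M$ cells in total, and Taylor's theorem gives
\[
\E_M(v)^2\lesssim\sum_D(|D|H_D^\tau)^{1+2k/d}n_D^{-2k/d}\lesssim M^{-2k/d}I^{2/\tau}.
\]

For the lower bound, overlay an optimal mesh with $\M$, obtaining at most $2M$ cells $D$.
Let $e_D$ be the best gradient error for $v$ on $D$ with total degree $k$.
Expand $v$ to order $k+1$ about a point where $|H|=H_D$.
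Equivalence of norms on polynomials of degree $k+1$ modulo those of degree $k$ yields
\[
|D|^{1/\tau}H_D\lesssim e_D+|D|^{1/\tau}\osc_DH .
\]
By Lemma \ref{lem:sampling}, $I\le C\sum e_D^\tau+C\gamma^\tau I$, with $C$ independent of $\gamma$.
We fix $\gamma$ so that the last term can be absorbed.
H\"older's inequality then gives $I^{1/\tau}\lesssim M^{k/d}\E_M(v)$.
\end{proof}

\begin{prop}\label{prop:fixed}
Let $u\in H^1_0(\Omega)$ satisfy $E^\br_N(u)\lesssim N^{-s}$, and let $r\ge2ds+4$.
Then $E^{(r)}_M(u)\lesssim\omega(M)$, where $\omega(M)=(M/\log M)^{-s}$ for $d=2$ and $\omega(M)=M^{-3s/4}$ for $d=3$.
\end{prop}
\begin{proof}
Let $k=\lfloor ds\rfloor+1$.
For large $M$, take the largest $N$ with $C_k\Phi(N)\le M$, and let $v$ attain $E_N^\br(u)\lesssim\omega(M)$.
Lemma \ref{lem:twosided} gives $\E_{RM}(v)\le C_0R^{-k/d}\E_M(v)$ for every integer $R\ge1$, with $C_0$ depending only on $k$.
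By the triangle inequality,
\[
\E_{RM}(u)\le C\omega(M)+C_0R^{-k/d}\E_M(u).
\]
Choose $R\ge2$ with $C_0R^{s-k/d}\le1/2$.
Since $\omega(M)\le R^s\omega(RM)$, the ratio $\E_M(u)/\omega(M)$ stays bounded along a sequence $M_0R^j$, and hence for all $M\ge2$ by monotonicity.
Now apply Lemma \ref{lem:graded} with $q_\nu=k$, noting that $2k+2\le r$.
\end{proof}

\subsection{Irregular meshes}

In this subsection $d=3$.
To improve on Proposition \ref{prop:graded}, we must keep small elements from refining the faces of a large neighbor.
The next lemma restores continuity while confining such refinement to the vicinity of $\mathcal W_\k$, the union of the edges of $\k$.

\begin{lem}\label{lem:glue}
Let $\T'$ be a refinement of $\T$.
For each $\k\in\T$, let $m_\k\ge0$ be a 1-Lipschitz function on $\k$ such that
\[
m_\k(x)\le\dist(x,\mathcal W_\k),\qquad m_\k\le h_D\ \text{ on every }D\in\T'\text{ with }D\subset\k .
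\]
Let $v$ be piecewise $\Q_q$ on $\T'$ and continuous on each $\k\in\T$, and let $u\in H^1_0(\Omega)$.
Then there are a refinement $\T''$ of $\T'$ and a function $w\in H^1_0(\Omega)$, piecewise $\Q_{2q+2}$ on $\T''$, such that
\[
\|\nabla(u-w)\|_0\lesssim\|\nabla_h(u-v)\|_0,\qquad\#\T''\lesssim\#\T',
\]
and $m_\k\le20h_D$ on every $D\in\T''$ with $D\subset\k$.
\end{lem}
\begin{proof}
Put $e=u-v$, and use the active and terminal nodes of $\T'$.
We construct an approximation on $(\T')^*$ whose unwanted fine scales have degree two, and then remove them.

\emph{Step 1: ownership.}
Say that $\k\in\T$ \emph{owns} the active node $\nu=(j,a)$ if $a\in\k$ and $m_\k(a)\ge8h_j$.
In this case, let $B$ be the closed ball of radius $5h_j$ about $a$.
It misses $\mathcal W_\k$, and $h_\k\ge16h_j$, so it meets at most one face of $\k$.
The elements of $\T'$ in $\k$ that meet $B$ have side at least $3h_j$.
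On the other hand, $B$ contains an element of side at most $h_j$, because $\nu$ is active.
That element lies outside $\k$.
Hence $B$ meets exactly one face $F$ of $\k$, this face is not in $\partial\Omega$, and $a\notin\partial\Omega$.
The owner is unique, since two owners would each cover half of $B$ and leave no room for the small element.

Let $B_\nu=\{x\in B\cap\k:\dist(x,F)\ge h_j/2\}$.
These boxes have bounded overlap, because $\dist(x,F)\approx h_j$ on $B_\nu$.
Let $c_\nu$ be the mean of $e$ over $\omega_\nu\cap B_\nu$, which is a box with sides comparable to $h_j$.

\emph{Step 2: local approximations.}
Let $\tilde g_\nu$ be the function of Lemma \ref{lem:local} if $\nu$ is terminal, and zero for the other active nodes.
If $\nu$ has no owner, put $g_\nu=\tilde g_\nu$.
If $\k$ owns $\nu$, then either $\omega_\nu\subset\k$ or $F$ bisects $\omega_\nu$.
Let $\mathcal R$ extend functions from $\omega_\nu\cap\k$ to $\omega_\nu$, by even reflection in the second case, and put
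\[
g_\nu=\tilde g_\nu+\mathcal R(v+c_\nu-\tilde g_\nu)\in X_{2q}(\nu).
\]
Then $g_\nu=v+c_\nu$ on $\omega_\nu\cap\k$.
Since $v+c_\nu-\tilde g_\nu=(u-\tilde g_\nu)-(e-c_\nu)$, Poincar\'e's inequality shows that $\|u-g_\nu\|_\nu\lesssim\|\nabla_he\|_{0,\omega_\nu}$ for all terminal nodes.
As in Lemma \ref{lem:graded}, the function $z=\sum\psi_\nu g_\nu$ satisfies $\|\nabla(u-z)\|_0\lesssim\|\nabla_he\|_0$.

\emph{Step 3: removal of fine scales.}
Let $u_j$ be the sum of $\phi_\nu g_\nu$ over the active nodes of level $j$, and let $u_{-1}=0$.
Then
\[
z=\sum_j(1-\rho_{j+1})u_j=\sum_j(u_j-\rho_ju_{j-1})=\sum_{\nu\text{ active}}z_\nu,\qquad z_\nu=\phi_\nu(g_\nu-u_{j-1}).
\]
Call $\nu'=(j-1,a')$ a \emph{parent} of $\nu$ if $\phi_\nu\phi_{\nu'}\not\equiv0$.
Parents satisfy $|a-a'|\le2h_j$, and they are active because $\rho_{j-1}=1$ on $\omega_\nu$.

Suppose that $a\in\k$ and $m_\k(a)\ge18h_j$.
Then $\k$ owns $\nu$ and all parents with $a'\in\k$, with the same face $F$.
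The hat functions of the other parents vanish on $\k$.
Therefore $z_\nu$ agrees on $\k$ with
\[
\tilde z_\nu=\phi_\nu\sum_{\nu':\,a'\in\k}\phi_{\nu'}(c_\nu-c_{\nu'})\in H^1_0(\Omega).
\]
All of these means are taken over subsets of $B_\nu$ of comparable volume, so $h_j^{-1}\|\tilde z_\nu\|_0\lesssim\|\nabla e\|_{0,B_\nu}$.
For all other active nodes put $\tilde z_\nu=0$.

The sum $\tilde z_j$ of the $\tilde z_\nu$ of level $j$ is continuous and piecewise $\Q_2$ on the uniform grid of that level.
Integration by parts on the cells of level $i\le j$ gives the strengthened Cauchy--Schwarz inequality (cf.\ \cite{Xu})
\[
|(\nabla\tilde z_i,\nabla\tilde z_j)|\lesssim2^{-(j-i)/2}\,h_i^{-1}\|\tilde z_i\|_0\,h_j^{-1}\|\tilde z_j\|_0 .
\]
Hence $\|\nabla\sum_j\tilde z_j\|_0^2\lesssim\sum_\nu\|\nabla e\|^2_{0,B_\nu}\lesssim\|\nabla_he\|_0^2$, and $w=\sum_\nu(z_\nu-\tilde z_\nu)$ satisfies the error estimate.

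\emph{Step 4: the mesh.}
The function $w$ is piecewise $\Q_{2q+2}$ on $(\T')^*$.
Call a cell $D\subset\k$ \emph{protected} if $\max_Dm_\k\ge10h_D$.
Then $m_\k\ge9h_D$ on $D$, so every term $z_\nu-\tilde z_\nu$ of finer level than $D$ vanishes on $D$.
Thus $w|_D\in\Q_{2q+2}$.
Children of protected cells are protected, and no protected cell is subdivided in $\T'$.
Define $\T''$ by subdividing exactly those cells that are subdivided in $(\T')^*$ and are not protected.
An element $D\subset\k$ of $\T''$ either equals $\k$ or has an unprotected parent in $\k$, and so $m_\k\le20h_D$ on $D$.
\end{proof}

We now refine each element toward its boundary until the traces have effective degree $\lambda$, and raise all degrees to about $\lambda$.
The choice $\lambda=N^{1/21}$ balances the costs of these two operations.

\begin{prop}\label{prop:irregular}
Let $d=3$ and $\lambda=N^{1/21}$.
For all $u\in H^1_0(\Omega)$,
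\[
E^C_{CN^{8/7}}(u)\lesssim E^\br_N(u)+N2^{-\lambda}\|\nabla u\|_0 .
\]
\end{prop}
\begin{proof}
Let $v\in V_h$ attain $E_N^\br(u)$.
Consider an element $\k$, scaled to unit side.
Put $p=p_\k$, $\delta=\min\{1,\lambda/p\}$, $y(x)=\dist(x,\mathcal W_\k)$, and
\[
\mu(x)=\dist(x,\partial\k)+\delta\sqrt{y(x)+\delta^2}.
\]
This function is $\frac32$-Lipschitz, and $\delta^2\le\mu\le2$.
Among the distances from $x$ to the three pairs of opposite faces, $\dist(x,\partial\k)$ is the smallest and $y$ is the second smallest.
Integrating first in the smallest one, we find
\begin{equation}\label{eq:mu}
\int_\k\mu^{-3}\lesssim\int_0^1\frac{dy}{\delta^2(y+\delta^2)}\lesssim p^3,\qquad
\int_\k\mu^{-3/2}\lesssim\int_0^1\frac{dy}{\delta^{1/2}y^{1/4}}\lesssim N^{1/7},
\end{equation}
where we used $\delta^{-1}\le p$ and $\delta^{-1}\le N^{2/7}$.

Construct a mesh $\T_\k$ of $\k$ by subdividing $D$ as long as $h_D>\min_D\mu$.
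Then $h_D\le\mu\le5h_D$ on its elements.
Apply the construction of Section \ref{sec:pu} to this mesh, with $\k$ in place of $\overline\Omega$.
By \eqref{eq:terminal}, the terminal patches and the elements of $\T_\k^*$ have size comparable to $\mu$.
So $\T'=\bigcup_\k\T_\k^*$ has $O(N)$ elements, by \eqref{eq:mu}.

On each terminal patch, let $P_\nu$ be the approximation of $v$ from Lemma \ref{lem:degree}.
By \eqref{eq:theta}, its degree is $\lesssim p\sqrt\mu+\lambda$.
If $\omega_\nu$ meets a face of $\k$ at $x$, then in the directions tangent to that face,
\[
p\,\theta_i(\omega_\nu)\lesssim\frac{p\,\mu(x)}{\sqrt{y(x)+\delta^2}}=p\delta\le\lambda .
\]
Hence there is an integer $q\approx\lambda$ such that the Gauss--Lobatto interpolant $P_\nu'\in\Q_q$ of $P_\nu$ on the box $\omega_\nu$ equals $P_\nu$ on $\omega_\nu\cap\partial\k$.
On $\k$, define
\[
v'=\sum_\nu\psi_\nu P_\nu',\qquad b=\sum_\nu\psi_\nu(P_\nu-P_\nu').
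\]
Both functions are continuous on $\k$ and piecewise polynomial on $\T_\k^*$.
The degree of $v'$ is at most $q+2$.
The function $b$ has degree $\lesssim p\sqrt\mu+\lambda$ and vanishes on $\partial\k$.
Lemma \ref{lem:degree} and \eqref{eq:sup} give $\|\nabla_h(v-v'-b)\|_0\lesssim N2^{-\lambda}\|\nabla u\|_0$.

Apply Lemma \ref{lem:glue} to $u-b$ and $v'$, with $m_\k=\min\{c\mu,y\}$ (scaled back to $\k$) and $c$ small.
The function $w+b\in H^1_0(\Omega)$ has the required error.
Its degree on $D\in\T''$ is $\lesssim p\sqrt{\mu(x)}+\lambda$ for any $x\in D$.
If $y(x)\le\delta^2$, then $\mu(x)\le3\delta^2$ and this degree is $\lesssim\lambda$.
Otherwise $\mu(x)\le3y(x)$, so that $m_\k(x)\approx\mu(x)$ and $h_D\approx\mu(x)$.
By \eqref{eq:mu}, the dimension of the space is at most a constant times
\[
\lambda^3\,\#\T''+\sum_\k p_\k^3\int_\k\mu^{-3/2}\lesssim N^{8/7}. \qedhere
\]
\end{proof}

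The remainder $N2^{-\lambda}$ decays faster than any power of $N$.
Propositions \ref{prop:graded}, \ref{prop:fixed} and \ref{prop:irregular} therefore prove our first main result.

\begin{thm}\label{thm:upper}
Let $s>0$, let $r\ge2ds+4$ be an integer, and let $u\in H^1_0(\Omega)$ satisfy $E_N^\br(u)\lesssim N^{-s}$.
If $d=2$, then for $N\ge2$,
\[
E_N^C(u)\le E_N^G(u)\le E_N^{(r)}(u)\lesssim(N/\log N)^{-s}.
\]
If $d=3$, then
\[
E_N^C(u)\lesssim N^{-7s/8},\qquad E_N^G(u)\lesssim N^{-4s/5},\qquad E_N^{(r)}(u)\lesssim N^{-3s/4}.
\]
\end{thm}

\section{Lower bounds}\label{sec:lower}

\subsection{Algebraic rates}

Let $F=[0,1]^{d-1}$, and consider the block formed by $K^-=[-1,0]\times F$ and $K^+=[0,1]\times F$.
We write $x=(x_1,x')$ and identify $F$ with the interface $x_1=0$.
Let $p$ be a large power of two, and put $\beta(x')=\prod_{i\ge2}x_i^2(1-x_i)^2$.
We define three functions on the block.

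The \emph{layer} is $L=\ell(y)\beta(x')$ on $K^-$ and zero on $K^+$.
Here $y=-x_1=\sin^2\vartheta$ with $0\le\vartheta\le\pi/2$, and
\[
\ell(y)=\frac{(1-y)^2\sin^4p\vartheta}{p\sqrt{\log p}}\quad(d=2),\qquad
\ell(y)=\frac{(1-y)^2\sin^6p\vartheta}{p^3y}\quad(d=3).
\]
Since $\sin^2p\vartheta$ is a polynomial of degree $p$ in $y$, the function $\ell$ is a polynomial of degree at most $3p+1$ with double zeros at $0$ and $1$.
Using $|\sin p\vartheta|\le\min\{1,p\sqrt y\}$, we find $|\ell'|\lesssim(\log p)^{-1/2}\min\{p,y^{-1/2}\}$ for $d=2$, and $|\ell'|\lesssim\min\{p,p^{-2}y^{-3/2}\}$ for $d=3$.
In both cases $\|\nabla L\|_0\lesssim1$.

The \emph{wave} is
\[
W=p^{-1/2}\chi(x_1)\sin(2\pi px_2)\beta(x'),\qquad
\chi(t)=\begin{cases}(1+t)^p(1-pt),&t\le0,\\(1-p^2t^2)_+^2,&t\ge0.\end{cases}
\]
Here $\chi\in C^1$, $\|\chi\|_0^2\lesssim1/p$ and $\|\chi'\|_0^2\lesssim p$, so $\|\nabla W\|_0\lesssim1$.
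Also $|\nabla W|^2\lesssim p$ pointwise.

For the \emph{array}, divide $F$ into $n\approx p^d/\log p$ congruent dyadic \emph{tiles}.
Their side $\delta$ satisfies $p^{-2}\le\delta\le p^{-1}$.
For each tile, choose a cell in $K^+$ of side $p^{-9}$ with a face in that tile.
On this cell place a scaled copy of the bump $\prod_{i}x_i^2(1-x_i)^2$, normalized so that its gradient has norm $n^{-1/2}$.
Let $S$ be the sum of these bumps.

The function $U_p=L+W+S$ belongs to $H^2_0$ of the block, and $\|\nabla U_p\|_0\lesssim1$.
It is inexpensive for discontinuous elements.

\begin{lem}\label{lem:cheap}
There are constants $m_0,p_0$ with the following property.
For $p\ge p_0$ and each integer $m\ge m_0$, there is a space $V_h$ on the block, with $\dim V_h\lesssim m^dp^d$, sides at least $p^{-9}$ and degrees at most $mp$, that contains a function $v$ with $\|U_p-v\|_{W^{1,\infty}(\k)}\le p^{-m/4}$ on every element.
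\end{lem}
\begin{proof}
Let $K^-$ be one element of degree $mp$.
On $K^+$ use degree $m$, and the coarsest mesh that contains the bump cells and has sides at most $p^{-4/3}$ in the strip $0<x_1<1/p$.
This mesh has $\lesssim n\log p+p^{4d/3-1}\lesssim p^d$ elements.
The functions $L$ and $S$ belong to $V_h$.
In $W$, replace the sine on each element by its Taylor polynomial of degree $p_\k-4$.
The resulting error in $W^{1,\infty}$ is $\lesssim p(2\pi p^{-1/3})^{m-4}$ on $K^+$, and $\lesssim p(2\pi p)^{mp-4}/(mp-4)!$ on $K^-$.
Both are at most $p^{-m/4}$ for large $m$ and $p$.
\end{proof}

It is expensive for conforming elements, even at a fixed tolerance.

\begin{lem}\label{lem:expensive}
There are constants $c_0>0$ and $p_0$ with the following property.
Let $p\ge p_0$, and let $V_h$ be a space of dimension $N$ built on meshes of $K^-$ and $K^+$.
Suppose that some continuous $w\in V_h$ satisfies $\|\nabla(U_p-w)\|_0\le c_0$.
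If $d=2$, then $N\gtrsim p^2\log p$.
If $d=3$, then $N\gtrsim p^{24/7}$; moreover $N\gtrsim p^{15/4}(\log p)^{-1/4}$ if the mesh is 1-irregular, and $N\gtrsim p^4/r$ if all degrees are at most $r$.
\end{lem}
\begin{proof}
Write $N=Rp^d$ and $e=U_p-w$.
We may assume $R\le p$, so that $p_\k+1\le p^2$.
Note that $\|\nabla w\|_0\lesssim1$.
Let $F_0=[\frac14,\frac34]^{d-1}$, where $\beta\approx1$.
We say that a property holds for \emph{most} $x'$ if it fails on at most a tenth of $F_0$.
Throughout, $c$ and $c_0$ are sufficiently small and $p$ is sufficiently large.

For almost every $x'\in F$, one element of $K^-$ contains $(0,x')$.
Let $h(x')$ be its side and $P(x')-1$ its degree.
Let $q(x')-1\ge0$ be the degree in $x_2$ of the trace of $w$ on its face in $F$.

\emph{Step 1: the array limits the degree of the trace.}
Call a tile \emph{refined} if the cell of side $p^{-3}$ containing its bump is a union of elements.
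The bump of any other tile lies in an element of side greater than $p^{-3}$, on which $|\nabla w|^2\lesssim p^{7d}$ by \eqref{eq:inverse}.
The bump cells have total volume at most $p^{-8d}$.
So $\nabla(w-W)$ has norm $\lesssim p^{-d/2}$ on the bump cells of the unrefined tiles, and the fraction of such tiles is at most $(c_0+Cp^{-d/2})^2$.
Thus most $x'$ lie in refined tiles.

A refined tile contains faces of at least $\log_2p$ elements of $K^+$, one for each level between $\delta$ and $p^{-3}$.
In particular $R\gtrsim1$.
If $h\ge\delta$ on the tile, then by continuity all of these elements have degree at least $q-1$.
Therefore
\[
N\ge n\log_2p\int q^d\,dx'\gtrsim p^d\int q^d\,dx',
\]
where the integral is over the refined tiles on which $h\ge\delta$.
It follows that, on at least eight tenths of $F_0$, either $h<\delta$ or $q\lesssim R^{1/d}$.

\emph{Step 2: the wave limits the size of the elements.}
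Let $\Delta e(x')=e(0,x'+\frac1{2p}\mathbf e_2)-e(0,x')$.
The trace theorem and the standard estimate for translations in $H^{1/2}(F)$ give $\|\Delta e\|_{0,F_0}^2\lesssim c_0^2/p$.
Split the lines of $F$ parallel to the $x_2$-axis into dyadic intervals $I=[t,t+2/p]$.
On $F$ we have $U_p=W$.
If $I\subset F_0$ and $x_2\in t+[\frac1{8p},\frac3{8p}]$, then the values of $W$ at $x_2$, $x_2+\frac1{2p}$ and $x_2+\frac1p$ alternate in sign and have size $\approx p^{-1/2}$.
Hence $\int_I|\Delta e|^2\gtrsim|I|/p$ whenever $w$ is monotone on $I$.
Such intervals therefore cover a part of $F_0$ of measure $\lesssim c_0^2$.

On a face with $q\le cph$, each line contains $ph/2$ intervals, and $w$ is monotone on all but at most $q$ of them.
So these faces cover a part of $F_0$ of measure at most $2c+Cc_0^2$, and $q>cph$ for most $x'$.
Together with Step 1, this gives a set $X\subset F_0$, contained in the refined tiles, such that
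\begin{equation}\label{eq:X}
|X|\ge\tfrac7{10}|F_0|,\qquad h\lesssim R^{1/d}/p\quad\text{on }X.
\end{equation}
If the mesh is 1-irregular, then $h<\delta$ on every refined tile, since otherwise an element of side at least $\delta$ would touch one of side at most $p^{-3}$.

\emph{Step 3: the cost of the layer for $d=3$.}
Since $\ell(0)=0$ and $\ell(p^{-2})\approx1/p$, we have $\int_0^{p^{-2}}|\ell'|^2\gtrsim1$.
Let $Y$ be the set of $x'\in F_0$ where $P^2\le cp^2h$.
On $Y$ we have $h\ge p^{-2}$, and the one-dimensional case of \eqref{eq:inverse} gives
\[
\int_0^{p^{-2}}|\partial_yw|^2\,dy\le c\int_0^1|\partial_yw|^2\,dy .
\]
We integrate over $Y$ and use $L=e+w-W$ on $K^-$, obtaining $|Y|\lesssim c_0^2+c+1/p$.
So $P\gtrsim p\sqrt h$ for most $x'$, and
\[
N\ge\int_FP^3h^{-2}\,dx'\gtrsim p^3\int_{X\setminus Y}h^{-1/2}\,dx',\qquad|X\setminus Y|\gtrsim1 .
\]
With \eqref{eq:X}, this gives $R\gtrsim p^{1/2}R^{-1/6}$, that is, $R\gtrsim p^{3/7}$.
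For a 1-irregular mesh it gives $R\gtrsim\delta^{-1/2}\approx(p^3/\log p)^{1/4}$.
If $P\le r+1$, then $h^{-1/2}\gtrsim p/r$ on $X\setminus Y$, and so $R\gtrsim p/r$.

\emph{Step 4: the cost of the layer for $d=2$.}
We may assume $R\le\log p$, so that $h\le p^{-1/2}$ on $X$.
Consider the intervals $I_i=[2^{-i-1},2^{-i}]\subset[p^{-1/2},\frac12]$, whose number is comparable to $\log p$.
For $x'\in X$, an element that overlaps the segment $\{y\in I_i\}\times\{x'\}$ does not touch $F$.
Being dyadic, its range of $y$ is contained in $I_i$.
Let $n_i(x')$ be the sum of $p_\k+1$ over these elements.
On the segment, uniformly as $p\to\infty$,
\[
\partial_yU_p=\frac{2\beta(x')(1-y)^{3/2}}{\sqrt{y\log p}}\big(\sin^3p\vartheta\cos p\vartheta+o(1)\big).
\]
The segment contains $\approx p2^{-i/2}$ periods of the oscillating factor, all of comparable length.
At most $n_i(x')$ of them contain an element boundary or a sign change of $\partial_yw$ in their interior.
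On each of the others, $|\partial_ye|^2\gtrsim2^i/\log p$ on a fixed fraction of the period.
So $n_i(x')\le cp2^{-i/2}$ implies $\int_{I_i}|\partial_ye|^2\,dy\gtrsim1/\log p$.

The pairs $(i,x')$ for which this occurs have total measure $\lesssim c_0^2\log p$.
The remaining pairs with $x'\in X$ have measure $\gtrsim\log p$, and for them the Cauchy--Schwarz inequality gives
\[
\sum_\k\frac{(p_\k+1)^2}{h_\k}\ge\frac{n_i(x')^2}{|I_i|}\gtrsim p^2,
\]
with the sum taken over the elements on the segment.
Summing over $i$ and integrating over $x'$ yields $N\gtrsim p^2\log p$.
\end{proof}

For each large $k$, choose two cells of side $2^{-k-2}$ in the interior of $[2^{-k},2^{1-k}]^d$ that are adjacent in the direction $x_1$.
Let $u_k$ be a copy of $U_{2^k}$ on this pair, scaled so that the $L^2$ norm of the gradient is preserved, and extended by zero.
Given $s>0$, define
\begin{equation}\label{eq:u}
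u=\sum_{k\ge k_0}2^{-dsk}u_k\in H^1_0(\Omega).
\end{equation}
The load $f=-\Delta u$ is a sum of $L^2$ functions with disjoint supports, and $\int_\Omega fv$ is evaluated term by term.
Since $\|\Delta u_k\|_0\lesssim2^{10k}$, we have $f\in L^2(\Omega)$ when $ds>10$.

\begin{thm}\label{thm:lower}
Let $s>0$.
The function \eqref{eq:u} satisfies $E_N^\DG(u)\lesssim N^{-s}$, and this rate is attained by the interior penalty solutions on suitable spaces, with the load evaluated as above.
For $N\ge2$, if $d=2$, then
\[
E_N^C(u)\gtrsim(N/\log N)^{-s}.
\]
If $d=3$, then for each fixed $r$,
\[
E_N^C(u)\gtrsim N^{-7s/8},\qquad E_N^G(u)\gtrsim N^{-4s/5}(\log N)^{-s/5},\qquad E_N^{(r)}(u)\gtrsim N^{-3s/4}.
\]
\end{thm}
\begin{proof}
Given $J$, use on block $k\le J$ the space of Lemma \ref{lem:cheap} with $m=m_k=m_*(J-k+1)$, where $m_*$ is a large integer depending on $s$.
Complete these spaces by the coarsest possible mesh, with degree one.
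Then $\dim V_h\lesssim J+\sum_{k\le J}m_k^d2^{dk}\lesssim2^{dJ}$.
All blocks with $k>J$ lie in the interior of the element $[0,2^{-J}]^d$.

Let $u^J$ be the sum in \eqref{eq:u} over $k\le J$, and let $v^J\in V_h$ be the corresponding sum of approximations.
On block $k$, the scaling factors, the penalty and the area of the skeleton are bounded by $Cm_k^22^{Ck}$.
Hence, for large $m_*$,
\[
\|u^J-v^J\|_\DG+\|\sigma^{-1/2}\{\nabla_h(u^J-v^J)\}\|_{0,\Gamma}\lesssim\sum_{k\le J}2^{-dsk}m_k2^{k(C-m_k/4)}\lesssim2^{-dsJ}.
\]
Also $\|\nabla(u-u^J)\|_0\lesssim2^{-dsJ}$, which proves the bound on $E^\DG_N(u)$.
We have $u^J\in H^2_0(\Omega)$, so the method is consistent for $u^J$.
Integrating by parts on the remaining blocks, we get for all $v\in V_h$
\[
\A(u_h-v^J,v)=\A(u^J-v^J,v)+(\nabla(u-u^J),\nabla_hv)\lesssim2^{-dsJ}\|v\|_\DG .
\]
Coercivity gives $\|u-u_h\|_\DG\lesssim2^{-dsJ}$.

Now let $w\in V_C$ for any space with $\dim V_h\le N$.
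The restriction of $V_h$ to block $k$ is contained in a space of dimension at most $2N$ of the kind considered in Lemma \ref{lem:expensive}.
Restriction preserves 1-irregularity and bounds on the degree.
Take the smallest $p=2^k$, $k\ge k_0$, for which the relevant lower bound in that lemma exceeds $2N$.
Then $\|\nabla(u-w)\|_0\ge c_0p^{-ds}$.
For $d=2$ we have $p^2\lesssim N/\log N$.
For $d=3$ we have $p^3\lesssim N^{7/8}$, $p^3\lesssim N^{4/5}(\log N)^{1/5}$ and $p^3\lesssim N^{3/4}$ in the three cases.
\end{proof}

\subsection{Exponential rates}

At very small tolerances the remainder in Proposition \ref{prop:irregular} cannot be neglected.
In three dimensions, continuity at a single vertex is then already expensive.

Identify a cell with the block $[-1,1]^3$, and put $K_+=[0,1]^3$ and $K_-=[-1,0]^3$.
Let $\varphi(t)=(1-|t|)_+$, and let $g(t)$ equal $\varphi(t)$ for $t\ge0$ and $\varphi(2t)$ for $t\le0$.
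Define
\[
\Psi(x)=\prod_ig(x_i)-\prod_i\varphi(2x_i),\qquad\Sigma(x)=\sum_{j\ge0}\Psi(2^jx).
\]
The gradient of the $j$th term has norm $\approx2^{-j/2}$, so $\Sigma$ belongs to $H^1_0$ of the block.
Almost everywhere, $\Sigma=0$ on $K_-$ and $\Sigma=\prod_i(1-x_i)$ on $K_+$.
For an integer $p\ge2$ and $A\ge1$, let
\[
U_{p,A}=\Sigma+A\,|x_1|^{p-2}\prod_i|x_i|(1-|x_i|)\,\mathbf 1_{K_+\cup K_-}.
\]
Note that $\|\nabla U_{p,1}\|_0\lesssim1$.

\begin{lem}\label{lem:vertex}
For every integer $n\ge1$, there is a space on the block with $\dim V_h\lesssim p^3+n$, and a function $v\in V_h$ vanishing on the boundary of the block, with $\|U_{p,A}-v\|_\DG\lesssim p2^{-n/2}$.

Conversely, let $p$ be large.
Let $w\in V_C$ for a space on $\Omega$ with all degrees less than $2^p$, and suppose that $\|\nabla(U_{p,A}-w)\|_0\le2^{-p^3}$ on the block.
Then the block is a union of elements, and these carry $\gtrsim p^5$ degrees of freedom if $A=1$, and $\gtrsim p^6$ if $A=2^{p^4}$.
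\end{lem}
\begin{proof}
Let $K_\pm$ be elements of degree $p$, and refine the other six octants $n$ times toward the origin, with degree one.
Take $v=U_{p,A}$ on $K_\pm$, and $v=\sum_{j<n}\Psi(2^jx)$ elsewhere.
The gradient error is $\lesssim2^{-n/2}$.
The only jump is $\prod_i\varphi(2^nx_i)$ on $\partial K_+$, where $\sigma\le\eta p^22^n$.
This proves the first claim.

For the second, let $e=U_{p,A}-w$, and let $\bar e$ be its mean over the block.
Let $\k_\pm$ be the element in $K_\pm$ that contains the origin, or $K_\pm$ itself if the block is not subdivided.
The polynomials $e|_{\k_+}$ and $e|_{\k_-}$ differ by one at the origin.
So one of them, say $e|_\k$, differs from $\bar e$ by at least $1/2$ there.
By \eqref{eq:inverse} and Poincar\'e's inequality, $h_\k^{3/2}2^{-3p}\lesssim\|e-\bar e\|_0\lesssim2^{-p^3}$.
Thus $h_\k\le2^{-p^3/2}$.
Taking siblings of the ancestors of $\k$, we obtain nonoverlapping cells $D_j\subset K_+\cup K_-$ of side $2^{-j}$, for $1\le j\le p^3/2$, each of which is a union of elements.

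Suppose that $D_j$ carries fewer than $p^3$ degrees of freedom.
Then it contains an element of side $t\ge2^{-j}/p$ and degree less than $p$.
On this element $\partial_1e$ has degree $p-1$ in $x_1$, with leading coefficient $\pm Ap\prod_{i=2,3}|x_i|(1-|x_i|)$.
A monic polynomial of degree $p-1$ has $L^2$ norm $\gtrsim t^{1/2}(t/4)^{p-1}$ on an interval of length $t$.
Therefore
\[
2^{-p^3}\ge\|\nabla e\|_0\gtrsim A\,(2^{-j-2}/p)^{p+3}.
\]
For large $p$ this is impossible if $A=1$ and $j\le p^2/2$, or if $A=2^{p^4}$ and $j\le p^3/2$.
Summing over these $j$ gives the result.
\end{proof}

\begin{thm}\label{thm:exp}
Let $d=3$.
\begin{enumerate}
\item For every $0<\alpha<1$, there are $u\in H^1_0(\Omega)$ and $c,C>0$ such that
\[
E_N^\DG(u)\lesssim\exp(-cN^\alpha),\qquad E_N^C(u)\gtrsim\exp\big(-CN^{3\alpha/(3+2\alpha)}\big).
\]
\item There are absolute constants $c,C>0$ such that $E^C_{CN^2}(u)\le CE_N^\DG(u)$ for all $u\in H^1_0(\Omega)$ and all $N$, whereas no inequality $E^C_{cN^2}(u)\le C'E_N^\DG(u)$ holds for all $u$ and all large $N$.
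\end{enumerate}
\end{thm}
\begin{proof}
Put $a=1/\alpha>1$.
For $i\ge1$, let $p_i=1+\lceil i^{1/(3a-3)}\rceil$ and $\lambda_i=p_i^3$.
Choose nonoverlapping cells of level $O(\log(i+1))$, for instance by taking distinct subcells of $[2^{-m-1},2^{-m}]^3$ of side $2^{-2m-1}$ for $2^m\le i<2^{m+1}$.
On the $i$th cell place a copy $u_i$ of $U_{p_i,1}$, scaled so that the $L^2$ norm of the gradient is preserved.
This scaling also preserves the DG norm.
Set $u=\sum_i2^{-\lambda_i}u_i$.

Let $\lambda$ be a large integer.
Apply the first part of Lemma \ref{lem:vertex} with $n=2\lambda$ to the $O(\lambda^{a-1})$ blocks with $\lambda_i\le2\lambda$, and omit the others.
Each block costs $O(\lambda)$ degrees of freedom, including the refinement needed to reach it.
Hence $E^\DG_{C\lambda^a}(u)\lesssim2^{-\lambda}$.

Suppose that $E^C_N(u)\le2^{-2\lambda}$.
There are $\approx\lambda^{a-1}$ blocks with $\lambda/2\le\lambda_i\le\lambda$, and on each of them $u_i$ is approximated to within $2^{-\lambda_i}$.
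If some degree is at least $2^{p_i}$ for one of these $i$, then $N\ge2^{(\lambda/2)^{1/3}}$.
Otherwise, the second part of the lemma gives $N\gtrsim\lambda^{a-1}\lambda^{5/3}$.
In both cases $N\gtrsim\lambda^{a+2/3}$, which proves the first statement.

The inequality in the second statement follows from \eqref{eq:quadratic}.
For its sharpness, let $\overline\Omega$ be a single block, and take $u=U_{p,A}$ with $A=2^{p^4}$ and $n=4p^3$.
For some $N\approx p^3$, Lemma \ref{lem:vertex} gives $E_N^\DG(u)\lesssim p2^{-2p^3}$ and $E^C_{cN^2}(u)\gtrsim2^{-p^3}$.
Now let $p\to\infty$.
\end{proof}

\section{Conclusions}\label{sec:concl}

On isotropic quadtree and octree meshes, the approximation classes of discontinuous $hp$ elements are strictly larger than those of conforming $hp$ elements, for every algebraic rate.
In two dimensions the gain is exactly a logarithm in the worst case, and the same logarithm bounds the gain of $hp$-refinement over $h$-refinement with a sufficiently high fixed degree.
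In three dimensions, a conforming method is guaranteed the fraction $7/8$ of the discontinuous order of convergence.
This fraction drops to $4/5$ if the mesh must be 1-irregular, and to $3/4$ if the degree is fixed and sufficiently high.
All three fractions are sharp.

The functions that attain these bounds are constructed for the purpose, and we do not claim a gap for solutions with only the usual corner and edge singularities.
We have not closed the logarithmic gap for graded spaces in three dimensions, or shown that the exponent in the first part of Theorem \ref{thm:exp} is optimal.
Anisotropic elements, directional degrees and superposed meshes define larger families of spaces, to which the lower bounds do not apply.

\end{document}
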